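# Heavy-traffic Asymptotics of a Threshold Priority Polling System with Restarted Services: Head or Tail of the Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the three-queue priority polling system with threshold $N$ when a lowest-priority customer interrupted by the threshold must repeat the *same* exponentially distributed amount of work. Interruptions by top-priority customers lose no work. The behavior is governed by an explicit exponent $\kappa$, and no load is stable if $\kappa\le 1$. If the interrupted customer stays at the head of its queue and $1<\kappa<2$, then at relative distance $\varepsilon$ from capacity this queue is of order $\varepsilon^{-1/(\kappa-1)}$, with a Mittag-Leffler limit. Suppose instead that the customer is sent to the tail, and that the server clears the other queues after each attempt, which is automatic for $N=1$. Then the queue is of order $\varepsilon^{-1}$, with an explicit exponential limit, for every $\kappa>1$. This follows from a limit theorem for feedback queues. The same theorem gives the heavy-traffic queue-length law of the $M/G/1$ round-robin queue for every job-size distribution with finite mean and infinite variance.

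## 1. Introduction

Threshold policies let a communication link favor real-time traffic without starving data traffic. When the threshold is reached, a data packet may be cut off and have to be sent again. This paper concerns the effect of these retransmissions near capacity.

Two-queue threshold models were analyzed by Lee and Sengupta [1] and by Boxma, Koole and Mitrani [2]. Liu, Chu and Wu [3] considered a third queue of top-priority control traffic. They found that in heavy traffic the scaled data queue is exponential and independent of the other two queues, which behave as a priority system with $N$-policy vacations. Limits of the same form appear in [4] for $k$-limited polling, and in [5] for queues modulated by a light-tailed process with infinitely many phases.

In [3] the customer interrupted by the threshold goes to the head of its queue and starts over. The Markov chain used there gives it a new service time, so neither the restart nor its position affects the queue lengths. A packet, however, keeps its length. We ask what becomes of the heavy-traffic limit in that case, and whether the head is the right place for the packet.

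Preemptive-repeat service goes back to Gaver [6]; see [7] for queue-length thresholds and [8] for a recent transform approach. Restarts produce power-law completion times [9, 10], and such service times give Mittag-Leffler limits under FCFS [11]. Sharing the server is not an obvious remedy: Jelenković and Skiani [12] showed that processor sharing with restarts is unstable at every load.

Sending the interrupted customer to the tail produces a round-robin queue with random quanta. Reiman [13] proved a Brownian heavy-traffic limit for such queues, which requires finite variances. Gupta [14] examined how the mean response time under round robin depends on job-size variability. Processor sharing and a special discrete-time round-robin model [15] have product forms that need no variance. We know of no heavy-traffic limit for the ordinary round-robin queue with infinite variance, which is the case that restarts create.

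Our results are as follows.

- For the head rule, with the switching policy of [3] and any $N$, we find the stability region and the joint heavy-traffic limit (Theorem 1). The proof adapts the tools of [9, 11]. For $N\ge2$, adding control traffic can stabilize the data queue (Corollary 1).
- Our main result is an exponential limit for the stationary length of a feedback queue with Poisson input. It allows infinite variance, provided the quanta of long jobs are conditionally independent with asymptotically constant mean (Theorem 2). No regular variation is needed.
- Consequently, the tail rule has an exponential limit at scale $1/\varepsilon$ whenever its capacity is positive (Theorem 3). For $N\geq2$ this rule includes a visit to the second queue after every attempt.

We use the representation of time-sharing queues by Crump–Mode–Jagers branching processes [16, 17]. Schertzer and Simatos [18] showed that, outside the triangular setting, certain such processes with infinite mean age at childbearing have the same limiting height and contour processes as the binary homogeneous one. Theorem 2 shows a similar universality in near-critical steady state. Its proof rests on a weighted sum of the branching equations in which the second-order terms cancel.

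Section 2 describes the models and Section 3 the restarts. Sections 4 and 5 treat the head rule and the tail rule. Section 6 compares their tail probabilities at a fixed load. Section 7 gives two examples, and Section 8 concludes.

## 2. Model Description

One server attends queues $Q_1,Q_2,Q_3$. Type $i$ customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and have exponential sizes of rate $\mu_i$. All streams and sizes are independent. Put $\rho_i=\lambda_i/\mu_i$ and assume $\bar\rho=1-\rho_1-\rho_2>0$. Switching takes no time and follows the rules of [3].

1. Type 1 customers preempt all others. When $Q_1$ empties, the server moves to $Q_2$.
2. The server moves from $Q_2$ to $Q_3$ only when $Q_1$ and $Q_2$ are both empty.
3. The server leaves $Q_3$ when a type 1 customer arrives, when $Q_3$ empties, or when the length of $Q_2$ reaches $N\ge1$. We call the last event a *threshold switch*.

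The size $L$ of a type 3 customer is drawn once. Work done on this customer is kept at a type 1 interruption and lost at a threshold switch. An *attempt* is its service from scratch until completion or the next threshold switch. We compare two models.

- **Model H.** The interrupted customer stays at the head of $Q_3$.
- **Model T.** At a threshold switch the interrupted customer joins the tail of $Q_3$. Moreover, the server moves to $Q_2$ after every attempt, successful or not.

For $N=1$, $Q_2$ is empty at each type 3 completion, so the models differ only in the position of the interrupted customer.

A model is *stable* if the time between successive epochs at which the system empties has finite mean. By Wald's identity, this holds exactly when the number of type 3 arrivals in that time has finite mean. In a stable model, $X_i$ denotes the steady-state length of $Q_i$. By PASTA and level crossing, $X_3$ is also distributed as the number left in $Q_3$ by a type 3 departure. Heavy traffic is reached by increasing $\lambda_3$ with all other parameters fixed.

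## 3. Restarts

Suppose that $Q_3$ never empties and that rules 1–3 apply. The first two queue lengths and the server position then form an ergodic Markov chain, called Model II in [3]. Let $\mathcal L(x_1,x_2)$ be the stationary joint distribution function of its queue lengths.

While the server is at $Q_3$, call the length of $Q_2$ the *phase*. On the clock that counts only time spent at $Q_3$, the phase increases at rate $\lambda_2$. It returns to $0$ at rate $\lambda_1$, because the server clears $Q_2$ on its way back from $Q_1$. Killed at the first threshold switch, the phase has generator
$$(Mf)_j=\lambda_2f_{j+1}+\lambda_1f_0-(\lambda_1+\lambda_2)f_j,\qquad 0\le j<N,\quad f_N=0.$$

Write $\mathbb P_j$ for a start in phase $j$. Let $U$ be the time spent at $Q_3$ before the first threshold switch, and let $C$ be the real time until the server is back at $Q_3$ after that switch. Put $G_j(x)=\mathbb P_j(U>x)=(e^{xM}\mathbf 1)_j$.

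Let $y$ be the positive root of
$$y+y^2+\dots+y^N=\lambda_2/\lambda_1,\tag{1}$$
and define
$$\gamma=\lambda_1y^N,\qquad \kappa=\frac{\mu_3}{\gamma},\qquad g=\frac{(\lambda_2/\lambda_1)^2}{\sum_{k=1}^Nky^{k+1}},\qquad \tau=\frac{(1+\lambda_1/\lambda_2)^N-1}{\lambda_1\bar\rho}.\tag{2}$$

**Lemma 1.** *We have $G_0(x)\sim ge^{-\gamma x}$ as $x\to\infty$, and $\mathbb E_0C=\tau$. Under each $\mathbb P_j$, $C$ has a finite exponential moment.*

*Proof.* By (1), $\gamma=\lambda_1+\lambda_2-\lambda_2/y$. Substitution shows that $\ell_j=y^j$ and $f_j=y+\dots+y^{N-j}$ are positive left and right eigenvectors of the irreducible matrix $M$, with eigenvalue $-\gamma$. By the Perron–Frobenius theorem, $e^{\gamma x}G_0(x)\to f_0(\ell\mathbf 1)/(\ell f)=g$.

The time $C$ consists of a geometrically bounded number of visits to $Q_3$ and of busy periods of the first two queues. These busy periods start with at most $N$ customers. Hence $C$ has an exponential moment.

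Under $\mathbb P_0$, $U$ is the waiting time for a run of $N$ type 2 arrivals in the merged stream of types 1 and 2. Thus $\mathbb E_0U=((1+\lambda_1/\lambda_2)^N-1)/\lambda_1$. Also, $C-U$ is the type 1 and type 2 work arriving during $[0,C]$. Wald's identity gives $\bar\rho\,\mathbb E_0C=\mathbb E_0U$. $\Box$

Consider a customer whose first attempt starts in phase $j$. Its attempts are described by independent pairs $(U_k,C_k)$, independent of $L$. The first pair has its $\mathbb P_j$ law, and the others have their $\mathbb P_0$ law. The number of attempts is $K=\min\{k:U_k>L\}$. The next lemma is the restart estimate of [9] in our setting.

**Lemma 2.** *If $\sum_{k<K}C_k\le S\le\sum_{k\le K}C_k$, then for every $j$,*
$$\mathbb P_j(K>n)\sim\Gamma(\kappa+1)(gn)^{-\kappa},\qquad \mathbb P_j(S>t)\sim\Gamma(\kappa+1)(gt/\tau)^{-\kappa}.\tag{3}$$

*Proof.* We have $\mathbb P_j(K>n)=\mathbb E[(1-G_j(L))(1-G_0(L))^{n-1}]$. Bounded values of $L$ contribute an exponentially small amount. As $L\to\infty$, $G_j(L)\to0$ and $G_0(L)\sim gp$, where $p=e^{-\gamma L}$ has density $\kappa p^{\kappa-1}$ on $(0,1)$. For small $p_0>0$,
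$$\int_0^{p_0}\kappa p^{\kappa-1}(1-gp)^{n-1}dp\sim\Gamma(\kappa+1)(gn)^{-\kappa}.$$
Applying this with $g(1\pm\delta)$ and letting $\delta\downarrow0$ gives the first assertion.

For every $n$,
$$\mathbb P_j(K>n)-\mathbb P_j\Big(\sum_{k\le n}C_k\le t\Big)\le \mathbb P_j(S>t)\le\mathbb P_j(K>n)+\mathbb P_j\Big(\sum_{k\le n}C_k>t\Big).$$
Take $n=\lfloor(1+\delta)t/\tau\rfloor$ on the left and $n=\lfloor(1-\delta)t/\tau\rfloor$ on the right. Both correction terms are exponentially small by Lemma 1. Now let $\delta\downarrow0$. $\Box$

If $\kappa\le1$, the failed attempts of a single customer take infinite mean time, so both models are unstable for every $\lambda_3>0$. The derivations below assume $\kappa>1$.

## 4. Model analysis: return to the head

### 4.1. Stability

Let $S$ be the time from the start of a customer's first attempt to its departure. Let $J$ and $J'$ be the phases at these two epochs. Lemma 2 applies to $S$. The transition matrix from $J$ to $J'$ is the positive matrix
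$$P_{ij}=\mathbb E\left[(e^{LM})_{ij}+\frac{1-G_i(L)}{G_0(L)}(e^{LM})_{0j}\right].\tag{4}$$
Let $\nu$ be its stationary vector, $\mathbf m=(\mathbb E_iS)_i$ and $m=\nu\mathbf m$.

If $Q_3$ never empties, $n$ customers take time asymptotic to $mn$ and suffer asymptotically $n\mathbb E_\nu(K-1)$ threshold switches. These switches occur at rate $1/\tau$, so
$$m=\tau\sum_i\nu_i\,\mathbb E\left[\frac{1-G_i(L)}{G_0(L)}\right].\tag{5}$$
In this section $\varepsilon=1-\lambda_3m$. Let $v$ solve $v-Pv=\mathbf m-m\mathbf 1$ with $\nu v=0$.

The length of $Q_3$ (the *level*) and the phase at type 3 departures form an irreducible Markov chain. From state $(0,j)$, the next service starts in phase $0$ with a random number $I_j\ge1$ of type 3 customers. This number is either $1$ or the number of type 3 arrivals in a busy period of the first two queues, conditioned to be positive. It therefore has an exponential moment, uniformly for $\lambda_3$ in compact subsets of $(0,\infty)$.

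**Proposition 1.** *Model H is stable if and only if $\varepsilon>0$. The stationary probabilities $p_j$ of the states $(0,j)$ are $O(\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* At positive levels, the function $(x,j)\mapsto x+\lambda_3v_j$ has drift exactly $-\varepsilon$. Foster's criterion gives stability for $\varepsilon>0$.

Start at a level $x\ge1+2\lambda_3\max_j|v_j|$. If the time to reach level $0$ has finite mean, optional stopping shows that $\varepsilon$ times this mean is at least $1$. This rules out stability for $\varepsilon\le0$.

As $\varepsilon\downarrow0$, the chain jumps from level $0$ to such a level with probability bounded away from zero. The mean return time to level $0$ is thus at least a constant times $1/\varepsilon$. Kac's formula gives $p_j=O(\varepsilon)$. $\Box$

### 4.2. The scaled number of customers in $Q_3$

Let $\Phi_{ij}(\theta)=\mathbb E_i[e^{-\theta S};J'=j]$, which does not depend on $\lambda_3$. Let $\Pi(z)$ be the row vector of stationary generating functions of the level, split by phase. With $\theta=\lambda_3(1-z)$ and $e_0=(1,0,\dots,0)$, the balance equations read
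$$z\Pi(z)=\Big[\Pi(z)-p+\sum_jp_j\,\mathbb E[z^{I_j}]\,e_0\Big]\Phi(\theta).\tag{6}$$

Let $\chi(\theta)$ be the Perron root of $\Phi(\theta)$, and let $h(\theta)$ be its right eigenvector with $\nu h=1$. Both are continuously differentiable on $[0,\infty)$, since $\Phi$ is. They satisfy
$$\chi-1=\nu(\Phi-P)h,\qquad h-Ph=(\Phi-P)h-(\chi-1)h.\tag{7}$$
It follows that, as $\theta\downarrow0$,
$$h=\mathbf 1-\theta v+o(\theta),\qquad \chi=\mathbb E_\nu e^{-\theta S}+\theta^2\,\mathbb E_\nu[Sv_{J'}]+o(\theta^2).\tag{8}$$

Put $\omega(z)=(\chi-1+m\theta)/(1-z)$, so that $\chi-z=(1-z)(\varepsilon+\omega(z))$. Multiplying (6) by $h$ gives
$$(\varepsilon+\omega(z))\,\Pi(z)h=\chi\sum_jp_j\frac{h_j-h_0\mathbb Ez^{I_j}}{1-z}=\sum_jp_j\big[\mathbb EI_j+\lambda_3(v_0-v_j)+o(1)\big].$$
Here $o(1)$ refers to $z\uparrow1$ and is uniform for $0<\varepsilon\le1/2$. Letting $z\uparrow1$ shows that the last sum, without its $o(1)$ term, equals $\varepsilon$. Since $p_j=O(\varepsilon)$, we obtain, with the same uniformity,
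$$\mathbb Ez^{X_3}=\frac{\varepsilon\,(1+o(1))}{\varepsilon+\omega(z)}.\tag{9}$$

Define $A=\Gamma(\kappa+1)(\tau/(gm))^\kappa$. For $\kappa>2$, define also
$$A'=\frac{\mathbb E_\nu[S^2+2Sv_{J'}]}{2m^2}=\frac{\mathbb E_\nu(S+v_{J'}-v_J)^2}{2m^2}>0.$$
Insert (3) into
$$\mathbb E_\nu e^{-\theta S}-1+m\theta=\theta\int_0^\infty(1-e^{-\theta t})\,\mathbb P_\nu(S>t)\,dt,$$
and use (8) with $m\theta=(1-\varepsilon)(1-z)$. As $z\uparrow1$, again uniformly,
$$\omega(z)\sim\begin{cases}\dfrac{A\,\Gamma(2-\kappa)}{\kappa-1}(1-\varepsilon)^\kappa(1-z)^{\kappa-1},&1<\kappa<2,\\[2mm] A(1-\varepsilon)^2(1-z)\log\dfrac1{1-z},&\kappa=2,\\[2mm] A'(1-\varepsilon)^2(1-z),&\kappa>2.\end{cases}\tag{10}$$

### 4.3. Main result for Model H

**Theorem 1.** *Model H is stable if and only if $\kappa>1$ and $\lambda_3m<1$. For $\kappa>1$, let $\varepsilon=1-\lambda_3m$ and*
$$\Delta(\varepsilon)=\begin{cases}\left(\dfrac{(\kappa-1)\varepsilon}{A\,\Gamma(2-\kappa)}\right)^{1/(\kappa-1)},&1<\kappa<2,\\[2mm] \varepsilon/(A\log(1/\varepsilon)),&\kappa=2,\\[1mm] \varepsilon/A',&\kappa>2.\end{cases}$$
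*Then*
$$\lim_{\varepsilon\downarrow0}\mathbb P\{X_1\le x_1,\ X_2\le x_2,\ \Delta(\varepsilon)X_3\le\zeta\}=\mathcal L(x_1,x_2)F_\kappa(\zeta),$$
*where $F_\kappa$ has Laplace–Stieltjes transform $1/(1+s^{\min(\kappa-1,1)})$. This law is Mittag-Leffler for $\kappa<2$ and exponential for $\kappa\ge2$.*

*Proof.* Stability was settled above. With $z=e^{-s\Delta}$, (10) gives $\omega(z)/\varepsilon\to s^{\min(\kappa-1,1)}$, and (9) gives the limit of $\Delta X_3$. In particular $X_3\to\infty$ in probability.

The process $W=X_1/\mu_1+X_2/\mu_2$ has bounded jumps at bounded rates, and it has drift $-\bar\rho$ whenever $X_1\ge1$ or $X_2\ge N$. The drift of $W^2$ is therefore at most a constant minus $2\bar\rho W$. Hence $\mathbb EW$ is bounded in $\varepsilon$, and $(X_1,X_2)$ is tight.

In the stationary system, let $\Xi(t)$ consist of the first two queue lengths and the server position. Fix $t$. The numbers of type 3 arrivals and departures in $[0,t]$ both have mean $\lambda_3t$. So $\Delta\cdot(X_3(t)-X_3(0))\to0$ in probability, and with probability tending to one $Q_3$ stays nonempty on $[0,t]$. On that event, $\Xi$ agrees with a copy of Model II driven by the same type 1 and type 2 events. Given $\Xi(0)$, this copy is independent of $X_3(0)$.

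If $\mathcal P_t$ is the semigroup of Model II and $f$ is bounded, it follows that
$$\mathbb E[f(\Xi)e^{-s\Delta X_3}]=\mathbb E[\mathcal P_tf(\Xi)\,e^{-s\Delta X_3}]+o(1).$$
Let $\varepsilon\downarrow0$ and then $t\to\infty$. Tightness and the ergodicity of Model II give the product form. $\Box$

**Corollary 1.** *Let $N\ge2$ and $\mu_3<\lambda_2$, and let $y_0>0$ solve $\sum_{j=0}^{N-1}y_0^{-j}=\lambda_2/\mu_3$. Subject to $\rho_1+\rho_2<1$, Model H is stable for some $\lambda_3>0$ if and only if $\lambda_1>\mu_3y_0^{-N}$.*

*Proof.* By (1), $\gamma=\lambda_2/\sum_{j=0}^{N-1}y^{-j}$. This is strictly increasing in $y$, and $y$ is strictly decreasing in $\lambda_1$. We have $\gamma=\mu_3$ exactly when $y=y_0$, that is, when $\lambda_1=\mu_3y_0^{-N}$. $\Box$

Thus the data queue may need a minimum amount of control traffic. Each control customer causes $Q_2$ to be cleared without destroying any work.

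## 5. Model analysis: return to the tail

### 5.1. A feedback queue

We work with a general queue that contains Model T. Customers arrive in a Poisson stream of rate $\lambda$. Each has an independent *history* $(K;\sigma_1,\dots,\sigma_K)$, whose law does not depend on $\lambda$. Put $\sigma_k=0$ for $k>K$ and $S=\sum_k\sigma_k$.

The server gives the first customer in line its next *slot*, the $k$th slot having length $\sigma_k$. The customer leaves after slot $K$. In each earlier slot it rejoins the line at the tail, either at the end of the slot or at a moment within it specified as part of its history.

If the line is empty at the end of a slot, a new *cycle* starts later with $I\ge1$ new customers. The number $I$ is independent of the past and of their histories. We assume that $\mathbb EI^2$ stays bounded in heavy traffic. In the ordinary $M/G/1$ queue, $I=1$.

Throughout this section we assume

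**(A0)** $\mathbb EK<\infty$, $\mathbb E\sum_k\sigma_k^2<\infty$, $\mathbb E\sigma_1>0$ and $\mathbb E\sigma_2>0$.

We also assume one of the following two conditions, each of which defines a constant $\sigma^*$.

**(A1)** $\mathbb EK^2<\infty$ and $\mathbb ES^2<\infty$. In this case $\sigma^*=\mathbb ES^2/(2\,\mathbb E\sum_kk\sigma_k)$.

**(A2)** $\mathbb EK^2=\infty$, and the $\sigma_k$ are conditionally independent given some $\sigma$-field $\mathcal G$ for which $K$ is measurable. Moreover, for some constant $\sigma^*>0$, the variable $\Lambda=\max_{k<K}|\mathbb E[\sigma_k\mid\mathcal G]-\sigma^*|$, taken as $0$ if $K=1$, satisfies
$$\mathbb E[K^2\Lambda^2;\Lambda>\delta]<\infty\quad\text{for every }\delta>0.$$

By (A0), $\mathbb ES<\infty$. Put
$$\varepsilon=1-\lambda\,\mathbb ES,\qquad \frac1\eta=\frac{\sigma^*\,\mathbb EK}{\mathbb ES}.\tag{11}$$
Let $\xi_k$ be the number of arrivals during a customer's $k$th slot. Write $\xi=\sum_k\xi_k$ and $a_k=\mathbb E\xi_k=(1-\varepsilon)\hat a_k$, where $\hat a_k=\mathbb E\sigma_k/\mathbb ES$. Given the history, the $\xi_k$ are independent Poisson variables. They are stochastically dominated by their versions at $\varepsilon=0$, which justifies dominated convergence below.

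The customers of a cycle form a Galton–Watson forest with offspring mean $1-\varepsilon$. Their mean number is finite exactly when $\varepsilon>0$, and then equals $\mathbb EI/\varepsilon$. Let $X^{(i)}$ be the number remaining at the end of the last slot of customer $i$. Its steady-state version $X$ satisfies
$$\mathbb Ef(X)=\frac{\varepsilon}{\mathbb EI}\,\mathbb E\sum_{i\text{ in a cycle}}f(X^{(i)}).\tag{12}$$

Divide a cycle into *rounds*. Round $0$ gives one slot to each of the $I$ initial customers. Round $n+1$ gives one slot to each customer present at the end of round $n$. Let $Z_n$ be the number of slots in round $n$.

### 5.2. A weighted sum of the branching equations

First take $I=1$. Fix $s>0$ and put $\theta=\varepsilon s$. Define $u_n=-\log\mathbb Ee^{-\theta Z_n}$ for $n\ge0$, $u_n=0$ for $n<0$, and $\Sigma=\sum_nu_n$.

The arrivals during the initial customer's $k$th slot start independent copies of the process in round $k$. Hence, for $n\geq 0$,
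$$e^{-u_n}=\mathbb Ee^{-Y_n},\qquad Y_n=\theta\,1\{K>n\}+\sum_k\xi_ku_{n-k}.\tag{13}$$
Similarly $\mathbb EZ_n=\sum_{j\le n}r_j\mathbb P(K>n-j)$, where $r=\sum_{l\ge0}a^{*l}$ is the renewal sequence of $a$. It satisfies $r_j\le1$ and $\sum_jr_j=1/\varepsilon$.

For a possibly random sequence $F$, write $\|F\|^2=\sum_{n\ge0}\mathbb EF_n^2$. Jensen's inequality gives
$$0\le u_n\le\theta\,\mathbb EZ_n\le\theta\,\mathbb EK,\qquad \Sigma\le s\,\mathbb EK,\qquad\|u\|^2=O(\varepsilon).\tag{14}$$
With $\phi(x)=e^{-x}-1+x$, equation (13) becomes
$$\mathbb EY_n-u_n=\mathbb E\phi(Y_n)-\phi(u_n).\tag{15}$$

We do not solve (15). Instead, we sum it against weights built from its solution. Set
$$c=\lambda\sigma^*,\qquad w_n=\exp\Big(c\sum_{j<n}u_j\Big),\qquad V_{n,k}=u_{n-1}+\dots+u_{n-k}.$$
The weights are uniformly bounded by (14), and $w_n=w_{n-k}+w_n(1-e^{-cV_{n,k}})$. Multiplying (15) by $w_n$ and summing gives the exact identity
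$$\theta\sum_nw_n\mathbb P(K>n)-\varepsilon\sum_nu_nw_n=\sum_nw_n\,\mathbb ER_n,\tag{16}$$
where
$$R_n=\phi(Y_n)-\phi(u_n)-\sum_k\xi_ku_{n-k}\big(1-e^{-cV_{n,k}}\big).$$

### 5.3. Cancellation of the second-order terms

**Proposition 2.** *The right-hand side of (16) is $o(\varepsilon)$.*

*Proof under (A1).* Jensen's inequality in (13) gives $u_n\le\mathbb EY_n$. Multiplying by $u_n$ and summing, we get
$$\varepsilon\|u\|^2+\frac12\sum_ka_k\|u-u_{\cdot-k}\|^2=\sum_nu_n\Big(u_n-\sum_ka_ku_{n-k}\Big)\le(\theta\,\mathbb EK)^2.$$
Since $\hat a_1>0$, this gives $\|u-u_{\cdot-1}\|=O(\varepsilon)$. Together with (14), it yields
$$\|u-u_{\cdot-k}\|=O(\sqrt\varepsilon)\min(k\sqrt\varepsilon,1),\quad\text{uniformly in }k.\tag{17}$$
By Minkowski's inequality and dominated convergence,
$$\|Y-\xi u\|^2\le2\theta^2\mathbb EK+O(\varepsilon)\,\mathbb E[\xi^2\min(K^2\varepsilon,1)]=o(\varepsilon).$$

For $x,x'\ge0$ we have $|\phi(x)-\phi(x')|\le|x-x'|\max(x,x')$ and $|\phi(x)-x^2/2|\le x^2\min(x,1)$. With Cauchy–Schwarz and (14), these give
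$$\sum_n\Big|\mathbb E\phi(Y_n)-\phi(u_n)-\tfrac12(\mathbb E\xi^2-1)u_n^2\Big|=o(\varepsilon).$$

Next, the sum $\sum_n|u_{n-k}(1-e^{-cV_{n,k}})-cku_n^2|$ is at most $2ck\|u\|^2$. For fixed $k$ it is $o(\varepsilon)$, by (14) and (17). Since $\sum_kk\hat a_k\le\mathbb E[KS]/\mathbb ES<\infty$, dominated convergence gives
$$\sum_nw_n\mathbb ER_n=\Big[\tfrac12(\mathbb E\xi^2-1)-c\sum_kka_k\Big]\sum_nw_nu_n^2+o(\varepsilon).$$
Here $\mathbb E\xi^2=1-\varepsilon+\lambda^2\mathbb ES^2$, and $c\sum_kka_k=\lambda^2\mathbb ES^2/2$ by the choice of $\sigma^*$. The bracket equals $-\varepsilon/2$, which proves the claim.

*Proof under (A2).* Write $V_n=V_{n,K}$. We proceed in four steps.

*Step 1: $\|u\|^2=o(\varepsilon)$.* Condition (A2) implies $\mathbb E[K^2;\Lambda>\delta]<\infty$ for every $\delta>0$. Therefore
$$\mathbb E\sum_kk\sigma_k\ge\frac{\sigma^*}4\,\mathbb E[K(K-1);\Lambda\le\sigma^*/2]=\infty.$$
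By the discrete renewal theorem, the renewal sequence of $\hat a$ tends to zero. It dominates $r$, so $\mathbb EZ_n\to0$ as $n\to\infty$, uniformly in $\varepsilon$. By (14), for any $n_0$,
$$\|u\|^2\le n_0(\theta\,\mathbb EK)^2+\theta\,\Sigma\sup_{n\ge n_0}\mathbb EZ_n.$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $n_0\to\infty$.

*Step 2: $\|V\|^2=O(\varepsilon)$ and $\|\Lambda V\|^2=o(\varepsilon)$.* Summing (15) without weights gives
$$\sum_n\mathbb E\phi(Y_n)\le\theta\,\mathbb EK+\|u\|^2=O(\varepsilon).$$
On $\{\Lambda\le\sigma^*/2\}$, Jensen's inequality gives $\mathbb E[\phi(Y_n)\mid\mathcal G]\ge\phi(cV_{n,K-1}/2)$. This is at least a positive constant times $V_{n,K-1}^2$, because $V_{n,K-1}\le s\,\mathbb EK$. Also $V_n-V_{n,K-1}=u_{n-K}$, a sequence of norm $\|u\|$. So this event contributes $O(\varepsilon)$ to $\|V\|^2$.

On its complement we use $\sum_nV_n^2\le K^2\|u\|^2$, which gives a contribution $o(\varepsilon)$. The same bound shows that
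$$\|\Lambda V\|^2\le\delta^2\|V\|^2+\mathbb E[K^2\Lambda^2;\Lambda>\delta]\,\|u\|^2.$$
Since $\delta$ is arbitrary, $\|\Lambda V\|^2=o(\varepsilon)$.

*Step 3: replacing $\xi_k$ by $c$.* Define
$$D_n=\theta\,1\{K>n\}+\max_{l\le K}\Big|\sum_{k\le l}(\xi_k-c)u_{n-k}\Big|.$$
Let $D_n^0$ be the same maximum with $\mathbb E[\xi_k\mid\mathcal G]$ in place of $c$. The $\xi_k$ are independent given $\mathcal G$, so Doob's inequality gives $\|D^0\|^2\le4\|u\|^2\,\mathbb E\sum_k\xi_k^2$. Furthermore,
$$D_n\le\theta\,1\{K>n\}+D_n^0+\lambda\Lambda V_n+(c+\mathbb E[\xi_K\mid\mathcal G])\,u_{n-K}.$$
By (A0), $\mathbb E\sum_k\xi_k^2$ is bounded. Steps 1 and 2 now give $\|D\|^2=o(\varepsilon)$.

*Step 4: cancellation.* Since $|Y_n-cV_n|\le D_n$,
$$|\phi(Y_n)-\phi(cV_n)|\le D_n(D_n+cV_n).$$
For $k\le K$, the factors $1-e^{-cV_{n,k}}$ increase in $k$ and are at most $cV_n$. Summation by parts gives
$$\Big|\sum_{k\le K}(\xi_k-c)u_{n-k}\big(1-e^{-cV_{n,k}}\big)\Big|\le2cD_nV_n.$$
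Finally, $\sum_{k\le K}cu_{n-k}(1-e^{-cV_{n,k}})$ is a Riemann sum for
$$\int_0^{cV_n}(1-e^{-x})\,dx=\phi(cV_n),$$
with error at most $c^2\sum_{k\le K}u_{n-k}^2$. Combining the three estimates,
$$\sum_n\mathbb E|R_n|\le\|D\|^2+3c\|D\|\,\|V\|+(1+c^2\mathbb EK)\|u\|^2=o(\varepsilon).\qquad\Box$$

**Proposition 3.** *For a cycle with $I$ initial customers and every $s>0$,*
$$\lim_{\varepsilon\downarrow0}\frac{\varepsilon}{\mathbb EI\,\mathbb EK}\sum_n\mathbb E\big[Z_ne^{-\varepsilon sZ_n}\big]=\frac{\eta}{\eta+s}.\tag{18}$$

*Proof.* For fixed $n$, $w_n\to1$. Thus (16) and Proposition 2 give $\sum_nu_nw_n\to s\,\mathbb EK$. Since $w_{n+1}-w_n=cu_nw_n+O(u_n^2)$, we also have $c\sum_nu_nw_n=e^{c\Sigma}-1+O(\varepsilon)$. As $c\,\mathbb EK\to1/\eta$, it follows that $\Sigma\to\eta\,\mathbb EK\log(1+s/\eta)$.

With $I$ initial customers,
$$\frac1{\mathbb EI}\sum_n\mathbb E\big[1-e^{-\varepsilon sZ_n}\big]=\frac1{\mathbb EI}\sum_n\mathbb E\big[1-e^{-Iu_n}\big]=\Sigma+O(\|u\|^2).$$
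The left-hand side is concave in $s$ and converges to a differentiable function. Its derivative therefore converges to the derivative of that function, which is (18). $\Box$

### 5.4. From rounds to departures

It remains to show that the queue length barely changes within a round. This needs an argument because the order of the line persists from round to round, so long jobs could cluster.

Call a random sequence $F$, depending on $\varepsilon$, *negligible* if $\varepsilon\sum_n\mathbb E|F_n|\to0$. By (18), the size-biased round length tends to infinity in probability. Hence
$$\psi(Z_n)\text{ is negligible whenever }\psi(0)=0\text{ and }\psi(x)=o(x)\text{ as }x\to\infty.\tag{19}$$
Let $d_n$ be the number of departures in round $n$. Let $H_n$ be the largest absolute difference between $Z_n$ and the number present at the end of a slot of round $n$, with $H_n=0$ if $Z_n=0$.

**Proposition 4.** *The sequences $H_n$ and $d_n-Z_n/\mathbb EK$ are negligible.*

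*Proof. Step 1: a law of large numbers.* Call the customers whose first slot is in round $j$ its *newcomers*. Let $B_j\le Z_j$ be their number, so that $\varepsilon\sum_j\mathbb EB_j=\mathbb EI$. In order of service, their histories and arrival counts are i.i.d. and independent of $B_j$.

Attach to the $k$th slot of a customer a mark $\alpha_k$, which is one of $\xi_k$, $1\{K\ge k\}$ and $1\{K=k\}$. The totals $\bar\alpha=\sum_k\mathbb E\alpha_k$ are $1-\varepsilon$, $\mathbb EK$ and $1$, respectively. Let $\alpha_k^{(j,i)}$ belong to the $i$th newcomer of round $j$, and put
$$e_{j,k}=\sum_{\text{three marks}}\ \max_{b\le B_j}\Big|\sum_{i\le b}\big(\alpha_k^{(j,i)}-\mathbb E\alpha_k\big)\Big|,\qquad e_n=\sum_ke_{n-k+1,k}.$$
Quantities with a negative round index are zero.

Given $B_j=x$, each maximum has mean at most $2\min\big(x\,\mathbb E\alpha_k,\sqrt{x\,\mathbb E\alpha_k^2}\big)$, by the triangle inequality and Doob's inequality. Evaluate these bounds at $\varepsilon=0$ and sum them over $k$ and the three marks. The result is an increasing function $\psi(x)$, which is $o(x)$ by dominated convergence. Since $\sum_n\mathbb Ee_n\le\sum_j\mathbb E\psi(Z_j)$, (19) shows that $e_n$ is negligible.

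*Step 2: a common order for all rounds.* List the initial customers in order of service. At each slot, replace the customer served by a *block* consisting of that customer and the arrivals during the slot, in the order in which they join the line. A departing customer stays in the list, at the end of its block. By induction, every round is served in the order of the final list, and the blocks of one round do not interlace.

Let $\mathcal I$ be any initial segment of the final list. It contains the first $b_j$ newcomers of round $j$, for some $b_j\le B_j$. Let $F_n^\alpha$ be the total mark of the slots given to members of $\mathcal I$ in round $n$. Then
$$\Big|F_n^\alpha-\sum_k\mathbb E\alpha_k\,b_{n-k+1}\Big|\le e_n.\tag{20}$$

The segment $\mathcal I$ splits at most one block of round $n$. So $|b_{n+1}-F_n^\xi|$ is at most the largest number of arrivals in a slot of that round. Since $a_k\le1$, this number is at most $2e_n+1\{Z_n>0\}$. Together with $b_0\le I$, this gives
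$$|b_n-(a*b)_n|\le f_n,\tag{21}$$
where $f_0=I$ and $f_{n+1}=3e_n+1\{Z_n>0\}$. The sequence $f$ is negligible and does not depend on $\mathcal I$.

*Step 3: smoothing.* Write $\nabla b_n=b_n-b_{n-1}$. Iterating (21) gives $|b-a^{*l}*b|\le\sum_{i<l}a^{*i}*f$, and the right-hand side is negligible for fixed $l$. Since $0\le b\le B$,
$$\varepsilon\sum_n\mathbb E\sup_{\mathcal I}|\nabla b_n|\le\mathbb EI\sum_k|\nabla\hat a^{*l}_k|+o(1).$$

By (A0), $\hat a$ dominates a positive multiple of the uniform law on $\{1,2\}$. Hence $\hat a^{*l}$ is a mixture of shifted symmetric binomial laws whose number of trials tends to infinity in probability. Consequently $\sum_k|\nabla\hat a_k^{*l}|\to0$ as $l\to\infty$, and $\sup_{\mathcal I}|\nabla b_n|$ is negligible.

It follows that $\sup_{\mathcal I}|b_n-b_{n-k}|$ is negligible for each $k$. It is also at most $B_n+B_{n-k}$. Dominated convergence over $k$ in (20) now shows that
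$$\sup_{\mathcal I}|F_n^\alpha-\bar\alpha\,b_n|\quad\text{is negligible.}\tag{22}$$

*Step 4: conclusion.* Take $\mathcal I$ to be the whole list. Then (22) says that $Z_n-B_n\mathbb EK$ and $d_n-B_n$ are negligible, which proves the second claim.

Next let $\mathcal I$ end with the customer served in a given slot of round $n$. The number present at the end of that slot is $Z_n$ plus the arrival marks minus the departure marks of $\mathcal I$ in round $n$. By (22), $H_n$ is at most $\varepsilon B_n$ plus a negligible sequence. Since $\varepsilon B_n$ is negligible, so is $H_n$. $\Box$

### 5.5. Main results

**Theorem 2.** *Suppose that the feedback queue of Section 5.1 satisfies (A0) and either (A1) or (A2). As $\varepsilon=1-\lambda\mathbb ES\downarrow0$, $\varepsilon X$ converges in distribution to the exponential law with mean $\sigma^*\mathbb EK/\mathbb ES$.*

*Proof.* For $x\ge0$ and $z,\theta>0$ we have $|e^{-\theta x}-e^{-\theta z}|\le2|x-z|/z$. This is trivial if $|x-z|\ge z/2$, and otherwise it follows from $\theta e^{-\theta z/2}\le1/z$. Since $d_n\le Z_n$,
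$$\Big|\sum_{i\text{ leaving in round }n}e^{-\varepsilon sX^{(i)}}-\frac{Z_n}{\mathbb EK}e^{-\varepsilon sZ_n}\Big|\le2H_n+\Big|d_n-\frac{Z_n}{\mathbb EK}\Big|.$$
Now (12) and Propositions 3 and 4 give $\mathbb Ee^{-\varepsilon sX}\to\eta/(\eta+s)$. $\Box$

**Corollary 2.** *Consider the $M/G/1$ round-robin queue with fixed quantum $q>0$, in which new and interrupted jobs join the tail. Let the job size $S>0$ have finite mean and infinite variance. As the load $\rho\uparrow1$, $(1-\rho)$ times the stationary queue length converges in distribution to the exponential law with mean*
$$q\,\mathbb E\lceil S/q\rceil/\mathbb ES.$$

*Proof.* Here $K=\lceil S/q\rceil$ and $\sigma_k=q$ for $k<K$. Conditions (A0) and (A2) hold with $\mathcal G$ generated by $S$, $\sigma^*=q$ and $\Lambda=0$. By PASTA and level crossing, $X$ has the time-stationary law. $\Box$

We return to Model T. A slot is an attempt together with the time needed afterwards to empty $Q_1$ and $Q_2$. Every slot starts in phase $0$. So Model T is a feedback queue with $\lambda=\lambda_3$ and $I=I_0$.

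In the notation of Section 3, $\sigma_k=C_k$ for $k<K$. Also $\sigma_K\le C_K$, because after a completion the server starts clearing the same type 1 and type 2 work no later than it would in Model II. Wald's identity, used as in Lemma 1, gives
$$\mathbb EK=\mathbb E\frac1{G_0(L)},\qquad \mathbb ES=\frac1{\bar\rho}\,\mathbb E\left[\frac1{G_0(L)}\int_0^LG_0(x)\,dx\right].\tag{23}$$
For small $t>0$, it also gives
$$\mathbb E\sum_{k\le K}e^{t\sigma_k}\le\mathbb EK\;\mathbb E_0e^{tC}<\infty.\tag{24}$$

**Theorem 3.** *Model T is stable if and only if $\kappa>1$ and $\lambda_3\mathbb ES<1$, with $\mathbb ES$ as in (23). For every $\kappa>1$, with $\varepsilon=1-\lambda_3\mathbb ES$ and $\zeta\geq0$,*
$$\lim_{\varepsilon\downarrow0}\mathbb P\{\varepsilon X_3\le\zeta\}=1-e^{-\eta\zeta},\qquad \frac1\eta=\frac{\mathbb EK}{\mathbb ES}\times\begin{cases}\tau,&1<\kappa\le2,\\[1mm] \dfrac{\mathbb ES^2}{2\,\mathbb E\sum_kk\sigma_k},&\kappa>2.\end{cases}$$
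*If $N=1$, the joint distribution function of $(X_1,X_2,\varepsilon X_3)$ tends to $\mathcal L(x_1,x_2)(1-e^{-\eta\zeta})$.*

*Proof.* Stability follows from Sections 3 and 5.1. Slots have positive length and $\mathbb P(K\ge2)>0$, so (24) gives (A0). If $\kappa>2$, Lemma 2 gives (A1).

Let $1<\kappa\le2$, so that $\mathbb EK^2=\infty$. Let $\mathcal G$ be generated by $L$ and $K$. The slots are independent given $\mathcal G$. For $k<K$ we have $\mathbb E[\sigma_k\mid\mathcal G]=\tau(L)$, where $\tau(x)=\mathbb E_0[C\mid U\le x]$ tends to $\tau$ as $x\to\infty$.

Take $\sigma^*=\tau$. For each $\delta>0$ there is an $x_0$ such that $\Lambda>\delta$ implies $L\le x_0$. On $\{L\le x_0\}$, $K$ has a geometric tail, so $K$ and $S$ have finite second moments there. Since $K\Lambda\le K\tau+2\mathbb E[S\mid\mathcal G]$, condition (A2) holds.

Theorem 2 now gives the limit of $\varepsilon X$. The number left at the actual departure differs from the number at the end of the slot by at most $\xi_K$, whose mean is at most $1$. So $\varepsilon X_3$ has the same limit. For $N=1$, the first two queues follow Model II while $Q_3$ is nonempty, and the independence argument of Theorem 1 applies unchanged. $\Box$

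For $1<\kappa\le2$, the mean $1/\eta$ has a simple reading. It is the mean slot $\tau$ of a customer who never finishes, divided by the overall mean slot $\mathbb ES/\mathbb EK$.

**Remark 1.** For $N\ge2$, the gain in order comes from the position of the interrupted customer and not from the extra visits to $Q_2$. Keep those visits, but leave the customer at the head. The capacity is then that of Model T. Sections 4.1 and 4.2 apply at the ends of last slots, with a single phase, $m=\mathbb ES$ and $v=0$. For $1<\kappa<2$ they again give the order $\varepsilon^{-1/(\kappa-1)}$ and the Mittag-Leffler limit.

## 6. Tail asymptotics at a fixed load

The two rules also differ away from heavy traffic.

**Theorem 4.** *Fix $\lambda_3$ so that the model in question is stable.*

1. *In Model H with $1<\kappa<2$ and $\varepsilon=1-\lambda_3m$,*
$$\mathbb P(X_3>n)\sim\frac{A(1-\varepsilon)^\kappa}{(\kappa-1)\varepsilon}\,n^{1-\kappa}.$$
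2. *In Model T, for every $\kappa>1$, $\mathbb P(X_3>n)$ decays at least geometrically.*

*Proof.* (1) The constant in (3) does not depend on the initial phase. So $\mathbb E_ie^{-\theta S}=1-\theta\,\mathbb E_iS+c_0\theta^\kappa+o(\theta^\kappa)$, with the same $c_0$ for all $i$. By (8), $\chi$ has the same coefficient of $\theta^\kappa$. These terms cancel in the second identity of (7), which gives $h=\mathbf 1-\theta v+o(\theta^\kappa)$.

Repeating the derivation of (9) at fixed $\lambda_3$, we see that its $o(1)$ is $o((1-z)^{\kappa-1})$. Hence $1-\mathbb Ez^{X_3}\sim\omega(z)/\varepsilon$. Karamata's Tauberian theorem [19, Corollary 1.7.3] states that a monotone nonnegative sequence with generating function asymptotic to $(1-z)^{-\beta}$, $\beta>0$, is asymptotic to $n^{\beta-1}/\Gamma(\beta)$. Apply it to $\mathbb P(X_3>n)$, with $\beta=2-\kappa$ and the constant from (10).

(2) Take $I=1$ and put $\tilde u_n=\log\mathbb Ee^{\theta Z_n}$ for $\theta>0$. Define $\tilde Y_n$ as in (13), with $\tilde u$ in place of $u$. With $\varphi(x)=e^x-1-x$,
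$$\tilde u_n\le e^{\tilde u_n}-1=\mathbb E\tilde Y_n+\mathbb E\varphi(\tilde Y_n).$$
Suppose that $\sum_{j<n}\tilde u_j\le\delta$. By convexity, for $j\le n$,
$$\varphi(\tilde Y_j)\le\varphi(2\theta)1\{K>j\}+\sum_k\frac{\tilde u_{j-k}}\delta\,\varphi(2\delta\xi_k).$$
Summing over $j\le n$ gives
$$\sum_{j\le n}\tilde u_j\le(\theta+\varphi(2\theta))\,\mathbb EK+(1-\varepsilon)\delta+\mathbb E\sum_k\varphi(2\delta\xi_k).$$
The last term is $O(\delta^2)$ by (24). Choose $\delta$ small, and then $\theta$ small, so that the right-hand side is at most $\delta$ and $\mathbb Ee^{\delta I_0}<\infty$. By induction, $\sum_n\tilde u_n\le\delta$.

For a cycle with $I_0$ initial customers we obtain
$$\sum_n\mathbb E[e^{\theta Z_n}-1]=\sum_n\mathbb E[e^{I_0\tilde u_n}-1]\le\mathbb E[e^{\delta I_0}-1]<\infty.$$
Round $n$ has at most $Z_n$ departures, and each leaves at most $Z_n+Z_{n+1}$ customers. Moreover, $Z_ne^{\theta(Z_n+Z_{n+1})/3}$ is at most a constant times $(e^{\theta Z_n}-1)+(e^{\theta Z_{n+1}}-1)$. By (12), $\mathbb Ee^{\theta X_3/3}<\infty$. $\Box$

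## 7. Two examples

**Threshold one.** For $N=1$ we have $G_0(x)=e^{-\lambda_2x}$, $\kappa=\mu_3/\lambda_2$ and $\tau=1/(\lambda_2\bar\rho)$. For $\kappa>1$, $\mathbb EK=\kappa/(\kappa-1)$, and both models are stable exactly when $\lambda_3<\bar\rho(\mu_3-\lambda_2)$. From $\mathbb E[\sigma_k\mid L]=\tau(1-e^{-\lambda_2L})^k$ we get, for $\kappa>2$,
$$\mathbb E\sum_kk\sigma_k=\frac{\tau\kappa}{(\kappa-1)(\kappa-2)}.$$
Theorems 1 and 3 then give the following limits.

| Range | Head | Tail |
|---|---|---|
| $1<\kappa<2$ | $\varepsilon^{1/(\kappa-1)}X_3$: Mittag-Leffler | $\varepsilon X_3$: exponential, mean $\kappa$ |
| $\kappa=2$ | $\varepsilon X_3/\log(1/\varepsilon)$: exponential, mean $2$ | $\varepsilon X_3$: exponential, mean $2$ |
| $\kappa>2$ | $\varepsilon X_3$: exponential, mean $A'$ | $\varepsilon X_3$: exponential, mean $\frac{\kappa-2}{\kappa-1}A'$ |

Thus, for $N=1$, the tail rule gives the shorter heavy-traffic queue for every $\kappa>1$. At $\kappa=3/2$ it reduces the order from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

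**Varying the control traffic.** Take Model H with $N=2$, $\lambda_2=3$, $\mu_3=2$ and $\mu_1=\mu_2=10$. By (1) and (2), $\kappa=1$ at $\lambda_1=1/2$ and $\kappa=2$ at $\lambda_1=4$. No data load is stable for $\lambda_1\le1/2$. The heavy-traffic limit is Mittag-Leffler for $1/2<\lambda_1<4$, and exponential for $4\le\lambda_1<7$.

## 8. Conclusions

When restarted customers keep their sizes, the stable queues of the threshold system still converge to Model II and are still asymptotically independent of the critical queue. The exponential limit of [3] fails for $1<\kappa<2$. Sending interrupted customers to the tail, with a visit to $Q_2$ after each attempt, restores an exponential limit and a geometric tail bound.

Two questions remain open. The first is the tail rule for $N\ge2$ without the extra visits to $Q_2$. There the phase passes from one customer to the next, the branching structure is lost, and we do not know the capacity. The second is convergence of moments in Theorem 2, where we have proved convergence in distribution only.
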